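\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CW}{\mathcal{C}(\mathbb{W})^*}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}

\title{Complete facial reduction via small blocks:\\ minimal faces and sharp sparsity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial facial reduction method of Permenter and Parrilo simplifies a semidefinite program (SDP) using certificates assembled from small positive semidefinite blocks. It can stop short of the minimal face, and its sparsity guarantee covers blocks of order at most two. We strengthen it in both respects. We place the blocks on the bags of a tree decomposition of width $w$. If the constraint matrices are supported on these bags, the method then reaches the minimal face in the fewest possible iterations. For an arbitrary SDP of order $n$, the face it finds has a basis with $O(w\log(2n/w))$ nonzeros per row. For fixed $w$ the bound improves to $O(\log n/\log^{(w)}n)$, where $\log^{(w)}$ is the $w$-fold iterated logarithm. The known guarantee for scaled diagonally dominant certificates is the case $w=1$. We prove that the first bound is sharp for $w\ge2\log^*n$ and that the second is sharp for every fixed $w$. In contrast, unrestricted blocks of order three can turn $O(n)$ nonzeros into $\Omega(n^3)$ in every basis.
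\end{abstract}

\section{Introduction}

A feasible SDP with no positive definite feasible point can be restricted to a proper face $U\Sy^d_+U^T$ of the positive semidefinite (PSD) cone. Each data matrix $A$ is then replaced by the smaller matrix $U^TAU$. This has two costs: one must solve auxiliary SDPs to find the face, and $U^TAU$ may be much denser than $A$.

Permenter and Parrilo \cite{PP} control both costs by searching only for certificates that are sums of small PSD blocks. They show how to find a certificate of maximum rank in such a family. They also show that no fill occurs when the certificates are scaled diagonally dominant (SDD), that is, sums of blocks of order two. The following example lies just outside the SDD case.

\paragraph{Motivating example}
Consider the constraints $X\succeq0$, $\Tr X=1$ and $S\cdot X=0$, and let
\[
S=\begin{pmatrix}1&1&1&0&0\\1&1&1&0&0\\1&1&2&1&1\\0&0&1&1&1\\0&0&1&1&1\end{pmatrix},
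\qquad
U=\begin{pmatrix}1&0&0\\-1&-1&0\\0&1&0\\0&-1&-1\\0&0&1\end{pmatrix}.
\]
The only certificates are the positive multiples of $S$. They are not SDD, because every nonzero vector in $\range S$ has at least three nonzero entries. Still, $S$ is a sum of two blocks of order three, and the minimal face $U\Sy^3_+U^T$ has a basis with at most two nonzeros per row. The same is true of an arbitrarily long chain of such blocks.

The behavior in this example depends on how the blocks overlap. Blocks of order three arranged along a path always allow a bounded number of nonzeros per row. Along a tree, the worst case is $\Theta(\log n/\log\log n)$. With no restriction, it is $\Theta(n)$. We prove such statements for blocks of any order, and we show that blocks arranged along a tree lose nothing on sparse SDPs.

Section~\ref{sec:bg} reviews partial facial reduction. Section~\ref{sec:approach} introduces our approximation and proves that it is complete. Section~\ref{sec:sparse} bounds the fill in the reduced problem, and Section~\ref{sec:ex} gives examples showing that the bounds are sharp.

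\subsection{Prior work}

Facial reduction is due to Borwein and Wolkowicz \cite{BW}. We work in the framework of \cite{PP} and use its rank maximization procedure unchanged. Hu and Xu \cite{HX} describe the faces found by SDD certificates for relaxations of binary programs. They also give problems of singularity degree two on which SDD reduction takes the largest possible number of steps. Hu, Smith and Xu \cite{HSX} compare factor-width reduction with an LP method, keeping the original coordinates from one iteration to the next. Our blocks are also tied to the original coordinates. The sparsity guarantees in \cite{PP,HX} concern bases with disjoint supports.

A PSD matrix with a chordal pattern is a sum of PSD matrices supported on cliques \cite{AHMR,GT}. We adapt the Schur complement proof of this fact to matrices that are semidefinite only on a subspace, as certificates are after the first iteration. For chordal \emph{matrix completion} problems, cliques are known to reveal the minimal face in one step \cite{DPW,Tan}. Our result allows arbitrary sparse constraints and any singularity degree. Kungurtsev and Mare\v{c}ek \cite{KM} study chordal conversion followed by facial reduction experimentally.

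Sparse null space bases are a classical topic \cite{CP,GH}. Our bound for paths uses the minimal-span bases of coding theory \cite{KS}, and we pass from trees to paths by a standard separator argument \cite{KoS}. The analogue of our sparsity measure for the binary cycle space of a graph is the \emph{basis number}. It is bounded in terms of pathwidth \cite{MMY} and of treewidth \cite{GG}. The subspaces arising here behave differently, and their exact growth rates are, to our knowledge, new.

\subsection{Contributions}

\paragraph{Complete facial reduction}
In \cite{PP}, a certificate has maximum rank within the chosen approximation. For equality-constrained SDPs of treewidth $w$, we obtain maximum rank among \emph{all} certificates at \emph{every} iteration, using at most $n$ blocks of order at most $w+1$ (Theorem~\ref{thm:complete}).

\paragraph{Sparsity for every block size}
Our approximation can be applied to any SDP. It multiplies the number of nonzeros of a data matrix by at most $\rho(n,w)^2$, where (Theorem~\ref{thm:sparse})
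\[
\rho(n,w)=
\begin{cases}
1 & w=1\quad\text{(the case in \cite{PP})},\\
\Theta_w\big(\log n/\log^{(w)}n\big) & w\text{ fixed},\\
\Theta\big(w\log(2n/w)\big) & 2\log^*n\le w\le n.
\end{cases}
\]
The lower bounds hold for every basis of the face.

\paragraph{Limits on sparsity preservation}
The guarantee of \cite{PP} has no extension to general certificates of factor width three (Proposition~\ref{prop:fw3}). Moreover, every pattern of large treewidth supports an SDP whose reduction forces large fill (Proposition~\ref{prop:grid}).

\section{Background on facial reduction}\label{sec:bg}

\subsection{Notation and preliminaries}

Let $\Sy^n$ be the space of symmetric matrices with inner product $A\cdot B=\Tr AB$, and let $\Sy^n_+$ be the PSD cone. We write $\nnz$ for the number of nonzero entries. The restrictions of a vector $x$ and a subspace $R$ to an index set $K$ are $x|_K$ and $R|_K$. Logarithms have base two, $\log^{(j)}$ is the $j$-fold iterate of $\log$, and $\log^*n$ is the least $j$ with $\log^{(j)}n\le1$. A subscript $w$ in asymptotic notation means that the constants may depend on $w$.

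A \emph{decomposition} $\T$ of a finite index set is a tree $T$ with a subset $K_t$, called a \emph{bag}, at each node $t$. For every index, the nodes whose bags contain it must form a nonempty subtree. The \emph{width} is $\max_t|K_t|-1$. For the index set $\{1,\dots,n\}$, put
\[
\Sy^n(\T)=\{A\in\Sy^n: A_{ij}=0\text{ unless $i$ and $j$ share a bag}\}.
\]
A family of matrices has \emph{treewidth} at most $w$ if it lies in $\Sy^n(\T)$ for some $\T$ of width at most $w$. \emph{Pathwidth} is defined in the same way, with $T$ a path. These are the usual parameters of the aggregate sparsity graph. After merging each bag into any neighboring bag that contains it, there are at most $n$ bags.

The faces of $\Sy^n_+$ are the sets $\F(R)=\{X\succeq0:\range X\subseteq R\}$, where $R\subseteq\R^n$ is a subspace. If the $d$ columns of $U$ are a basis of $R$, then $\F(R)=U\Sy^d_+U^T$.

\subsection{Partial facial reduction}

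Let $\A\subseteq\Sy^n$ be an affine subspace that meets $\Sy^n_+$, and let $\A^\perp$ be the space of matrices orthogonal to all its points. Suppose $\F=U\Sy^d_+U^T$ contains $\A\cap\Sy^n_+$. A \emph{reducing certificate} is a matrix $S\in\A^\perp$ with $0\ne U^TSU\succeq0$. It yields a smaller face $\F\cap S^\perp$ that still contains the feasible set. The subspace of this face is $U\nul(U^TSU)$.

A certificate exists unless $\F$ is the \emph{minimal face} containing the feasible set, over which the problem is strictly feasible \cite{BW}. The least number of steps leading from $\Sy^n_+$ to the minimal face is the \emph{singularity degree} \cite{St}.

For a finite family $\mathbb W=\{W_t\}$ of matrices with $d$ rows, define the inner approximation
\[
\CW=\Big\{\sum_tW_tP_tW_t^T:P_t\succeq0\Big\}\subseteq\Sy^d_+.
\]
Partial facial reduction requires $U^TSU\in\CW$. If the $W_t$ select all sets of $k$ coordinates, then $\CW$ is the cone of matrices of \emph{factor width} at most $k$. The case $k=2$ is the SDD cone. The two guarantees that we improve are as follows.

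\begin{prop}[{\cite[Corollary 2 and Proposition 2]{PP}}]\label{prop:PP}
\leavevmode
\begin{enumerate}
\item For any subspace $\mathcal M\subseteq\Sy^d$, every optimal solution of
\begin{equation}\label{eq:maxrank}
\text{maximize }\sum_t\Tr Y_t\quad\text{subject to}\quad
Z=\sum_tW_tP_tW_t^T\in\mathcal M,\quad P_t\succeq Y_t,\quad I\succeq Y_t\succeq0
\end{equation}
gives a matrix $Z$ of maximum rank in $\mathcal M\cap\CW$.
\item A face found with SDD approximations has a basis $U$ whose columns have disjoint supports. Hence $\nnz(U^TAU)\le\nnz(A)$ for all $A\in\Sy^n$.
\end{enumerate}
\end{prop}

As in the analysis of \cite{PP}, we assume that \eqref{eq:maxrank} is solved exactly.

\section{Our approach}\label{sec:approach}

\subsection{Local faces}

We first identify a property of faces that survives each iteration.

\begin{defn}
A subspace $R$, and its face $\F(R)$, are \emph{local} for $\T$ if $R$ is defined by linear equations that each involve the coordinates of only one bag. The \emph{width} of $R$ is the least width of a decomposition for which it is local.
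\end{defn}

The subspaces of width at most one are exactly those with a basis of disjoint supports. Indeed, if the equations have at most two terms, each connected group of coordinates contributes at most one dimension. Conversely, a basis with disjoint supports gives one-term equations together with two-term equations along a forest. Thus Proposition~\ref{prop:PP}(2) concerns faces of width at most one.

Choose a root of $T$. Let $T_t$ be the subtree rooted at $t$, let $V_t$ be the union of its bags, and put
\[
R_t=\{x\in R: x\text{ vanishes on every bag outside }T_t\}.
\]
For a nonroot node $t$, let $\Sigma_t$ be the intersection of $K_t$ with the bag of its parent. Every bag outside $T_t$ meets $V_t$ within $\Sigma_t$. Write $x^t$ for the vector that equals $x$ on $V_t$ and is zero elsewhere. We say that $R$ \emph{splits} if, for every nonroot $t$,
\begin{equation}\label{eq:split}
x\in R,\quad x|_{\Sigma_t}=0\quad\Longrightarrow\quad x^t\in R_t.
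\end{equation}
Every local subspace splits. Indeed, $x^t$ agrees with $x$ on the bags in $T_t$ and vanishes on all other bags, so it satisfies every defining equation.

\subsection{Approximating local faces}

The next lemma shows that a sparse certificate decomposes over the bags, even when it is indefinite on $\R^n$.

\begin{lem}\label{lem:decomp}
Let $R$ be local for $\T$, and let $S\in\Sy^n(\T)$ satisfy $x^TSx\ge0$ for all $x\in R$. Then there are matrices $P_t\succeq0$ of order $|K_t|$ such that
\[
x^TSx=\sum_t(x|_{K_t})^TP_t\,(x|_{K_t})\qquad\text{for all }x\in R.
\]
\end{lem}

\begin{proof}
Let $T'$ be a subtree containing the root. Let $q=\sum_{t\in T'}q_t$ be nonnegative on $R$, where $q_t$ is a quadratic form on $R$ that depends only on $x|_{K_t}$. We show by induction on $|T'|$ that the $q_t$ can be chosen nonnegative. This is clear if $|T'|=1$.

Otherwise, let $t$ be a nonroot leaf of $T'$ and write $q=q_t+q'$. Every $z\in R_t$ vanishes on the other bags of $T'$. Hence, for $x\in R$,
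\begin{equation}\label{eq:elim}
0\le q(x+z)=q_t(x+z)+q'(x).
\end{equation}
The quadratic function $z\mapsto q_t(x+z)$ is therefore bounded below on $R_t$. Its minimum $g(x)$ is attained, and $g$ is a quadratic form on $R$, namely a generalized Schur complement.

The form $g$ depends only on $x|_{K_t}$ and is invariant under translation by $R_t$. Suppose $x,y\in R$ agree on $\Sigma_t$. By \eqref{eq:split}, the vector $z=(y-x)^t$ lies in $R_t$, and $x+z$ agrees with $y$ on $K_t$. So $g(x)=g(y)$, and $g$ depends only on $x|_{\Sigma_t}$.

Now $q_t-g\ge0$ by the definition of $g$, and $q'+g\ge0$ by \eqref{eq:elim}. We assign $g$ to the parent of $t$ and apply the induction hypothesis to $q'+g$. This completes the induction.

Apply the result to $T'=T$ and $q(x)=x^TSx$. Each nonnegative form on $R|_{K_t}$ extends to a PSD form on $\R^{K_t}$ by composition with the orthogonal projection onto $R|_{K_t}$.
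\end{proof}

For a basis $U$ of $R$, let $U_t$ consist of the rows indexed by $K_t$, and take $\mathbb W=\{U_t^T\}$. The lemma says that, when $R$ is local,
\begin{equation}\label{eq:exact}
S\in\Sy^n(\T),\quad U^TSU\succeq0\quad\Longrightarrow\quad U^TSU\in\CW.
\end{equation}

\subsection{Finding faces of minimal dimension}

This choice of approximation gives the following procedure.

\begin{alg}\label{alg}
Given $\A$ and $\T$, start with $R=\R^n$ and repeat these steps.
\begin{enumerate}
\item \emph{Find a certificate.} Choose a basis $U$ of $R$. Solve \eqref{eq:maxrank} with $W_t=U_t^T$ and $\mathcal M=\{U^TSU:S\in\A^\perp\}$. Stop if $Z=0$.
\item \emph{Update the face.} Replace $R$ by $\{x\in R:P_t(x|_{K_t})=0\text{ for all }t\}$.
\end{enumerate}
\end{alg}

If $\T$ has width $w$, every semidefinite constraint in step 1 has order at most $w+1$. Let $\F_i$ be the face after $i$ updates, with the sequence held constant after termination.

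\begin{thm}\label{thm:complete}
For every feasible SDP and every decomposition $\T$, the following statements hold.
\begin{enumerate}
\item Each $\F_i$ contains the feasible set and is local for $\T$.
\item If $\Sy^n_+=\F'_0\supset\F'_1\supset\cdots$ is obtained from any reducing certificates in $\Sy^n(\T)$, then $\F_i\subseteq\F'_i$ for all $i$.
\item If $\A=\{X:A_j\cdot X=b_j\text{ for all }j\}$ with every $A_j\in\Sy^n(\T)$, then Algorithm~\ref{alg} returns the minimal face. The number of updates equals the singularity degree.
\end{enumerate}
\end{thm}

\begin{proof}
Since $Z=\sum_tU_t^TP_tU_t$ with $P_t\succeq0$, step 2 replaces $R$ by $U\nul Z$. This is a facial reduction step, and each equation that it adds involves one bag. This proves the first statement.

For the second, suppose $\F_i=U\Sy^d_+U^T\subseteq\F'_i$ and $\F'_{i+1}=\F'_i\cap(S')^\perp$. Then $Z'=U^TS'U$ is PSD, so \eqref{eq:exact} gives $Z'\in\mathcal M\cap\CW$. The sum $Z+Z'$ lies in the same cone, and its null space is $\nul Z\cap\nul Z'$. Since $Z$ has maximum rank, $\nul Z\subseteq\nul Z'$. Hence $\F_{i+1}\subseteq\F_i\cap(S')^\perp\subseteq\F'_{i+1}$.

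In the third statement, $\A^\perp=\{\sum_jy_jA_j:b^Ty=0\}\subseteq\Sy^n(\T)$. The second statement therefore applies to a shortest sequence that reaches the minimal face. Algorithm~\ref{alg} cannot reach that face sooner, because its updates are themselves facial reduction steps.
\end{proof}

\paragraph{Discussion}
No condition is imposed on the objective. When the constraint matrices have treewidth one and the basis has disjoint supports, our cone $\CW$ lies in the SDD cone. So the SDD method of \cite{PP} is itself complete on such problems.

On a general SDP, one can first run the SDD method and then apply Algorithm~\ref{alg} to its output. The first basis has at most one nonzero per row. The combined method thus finds a face at least as small as the SDD face, and it obeys the same bounds on nonzeros per row as Algorithm~\ref{alg} alone. We derive those bounds next.

\section{Formulation and sparsity of reduced problems}\label{sec:sparse}

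\subsection{Formulation of reduced problems}

Substituting $X=UYU^T$ replaces each data matrix $A$ by $U^TAU$. If each row of $U$ has at most $r$ nonzeros, then each entry of $A$ contributes to at most $r^2$ entries of $U^TAU$. Hence
\begin{equation}\label{eq:fill}
\nnz(U^TAU)\le r^2\nnz(A).
\end{equation}
If row $j$ has exactly $r$ nonzeros, equality holds for $A=e_je_j^T$. The largest row count is therefore the exact quantity to control.

Let $\rho(R)$ be the least $r$ attainable by a basis of $R$. Let $\rho(n,w)$ be the maximum of $\rho(R)$ over subspaces of $\R^n$ of width at most $w$. This function is nondecreasing in both arguments.

\begin{thm}\label{thm:sparse}
We have $\rho(n,1)=1$, and the following statements hold.
\begin{enumerate}
\item For each fixed $w\ge1$, $\ \rho(n,w)=\Theta_w(\log n/\log^{(w)}n)$ as $n\to\infty$.
\item For $1\le w\le n$, $\ \rho(n,w)=O(w\log(2n/w))$. This is sharp up to an absolute constant when $w\ge2\log^*n$.
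\end{enumerate}
\end{thm}

The case $w=1$ was noted in Section~\ref{sec:approach}. We prove the upper bounds in this section and the lower bounds in Section~\ref{sec:lower}. The two theorems combine as follows.

\begin{cor}\label{cor:main}
Suppose the equality constraints of a feasible SDP of order $n$ have treewidth at most $w$. Then its minimal face has a basis $U$ such that
\[
\nnz(U^TAU)\le\rho(n,w)^2\nnz(A)\qquad\text{for all }A\in\Sy^n.
\]
No smaller factor is valid for all such SDPs.
\end{cor}

\begin{proof}
The inequality follows from Theorem~\ref{thm:complete} and \eqref{eq:fill}. Conversely, let $R$ be local for $\T$, with defining equations $v_i^Tx=0$. Let $\Pi$ be the orthogonal projector onto $R$. The constraints
\begin{equation}\label{eq:realize}
X\succeq0,\qquad\Big(\sum_iv_iv_i^T\Big)\cdot X=0,\qquad X_{jj}=\Pi_{jj}\quad(1\le j\le n)
\end{equation}
have data in $\Sy^n(\T)$. They force $\range X\subseteq R$, and $\Pi$ is feasible, so the minimal face is $\F(R)$. In every basis, one of the data matrices $e_je_j^T$ acquires at least $\rho(R)^2$ nonzeros.
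\end{proof}

\subsection{Path decompositions}

For paths we use the minimal-span construction \cite{KS}.

\begin{lem}\label{lem:path}
Let $R$ be local for a path decomposition $\T$ of width $p$. Then $R$ has a basis $U$ with at most $p+1$ nonzeros per row, for which the family $\{U^TAU:A\in\Sy^n(\T)\}$ has pathwidth at most $p$.
\end{lem}

\begin{proof}
Number the bags along the path. For $x\ne0$, let $a(x)$ and $b(x)$ be the first and last $t$ with $x|_{K_t}\ne0$. Choose a basis that minimizes $\sum_u(b(u)-a(u))$.

We claim that every $x\in R$ with $a(x)>t$ is a combination of basis vectors $u$ with $a(u)>t$. Suppose not, and let $a\le t$ be the least value of $a(u)$ in the expansion of $x$. Let $x'$ be the part of the expansion with $a(u)=a$. Then $x'$ is nonzero and agrees with $x$ on $K_a$, so $a(x')>a$. Among the basis vectors in $x'$, replace one with the largest $b(u)$ by $x'$. This decreases the sum, a contradiction. The symmetric claim holds for $b$.

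By \eqref{eq:split}, a vector of $R$ that vanishes on $K_t$ is a sum of two vectors of $R$, one vanishing on all bags up to $t$ and the other on all bags from $t$ onward. So the kernel of $R\to R|_{K_t}$ is spanned by the basis vectors outside
\[
K'_t=\{u:a(u)\le t\le b(u)\}.
\]
Hence $|K'_t|=\dim R|_{K_t}\le p+1$. Every basis vector that is nonzero on $K_t$ lies in $K'_t$, and the sets $K'_t$ form a path decomposition of the basis. Both assertions follow.
\end{proof}

By Theorem~\ref{thm:complete}, complete facial reduction of an equality-constrained SDP therefore never needs to increase its pathwidth.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}(2)]
Let $R$ be local for a decomposition of width at most $w$, and join two indices when they share a bag. Every subgraph of this graph has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. Construct path decompositions of the components recursively, concatenate them, and add the removed set to every bag. Stop the recursion at components with at most $w+1$ vertices. The resulting width is $O(w\log(2n/w))$; compare \cite{KoS}. Every clique lies in a bag of this path decomposition, so $R$ is local for it. Now apply Lemma~\ref{lem:path}.
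\end{proof}

\subsection{Decompositions of fixed width}

To beat the logarithmic bound, we cut the tree into regions. Inside a region, the vectors that start there have smaller dimension on the separators, so induction applies. A vector that enters from above can be cancelled at any one exit of the region. We distribute these cancellations according to weights.

\begin{lem}\label{lem:tree}
Let $k\ge2$ and $w\ge1$ be integers, and let $a\ge w$ be real. Put $\beta_1=k^2+k$ and $\beta_{j+1}=4^{a\beta_j}$. Consider a rooted decomposition in which each bag has at most $k$ elements and each node has at most $k$ children. Give the nodes positive weights $\mu(t)$ with sum one.

Suppose $R$ splits and $\dim R|_{\Sigma_t}\le w$ for every nonroot $t$. Then $R$ has a spanning family such that, for every $t$, at most
\[
\frac{w-1}{a}\log\frac1{\mu(t)}+\beta_w
\]
of its members are nonzero on $K_t$.
\end{lem}

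\begin{proof}
\emph{A general construction.}
Partition $T$ into subtrees, called regions. For a region $Q$ with top node $s$, an \emph{exit} is a node outside $Q$ whose parent is in $Q$. Let $R^Q$ be the restriction of $R_s$ to the union of the bags of $Q$. By \eqref{eq:split}, the kernel of $R_s\to R^Q$ is $\sum_eR_e$, where $e$ runs over the exits.

For each region, choose a family $B_s\subseteq R_s$ whose restrictions span $R^Q$. Induction from the leaves shows that these families together span $R$. This remains true if members of $B_s$ are altered by elements of $\sum_eR_e$.

Call an exit $e$ \emph{free} if $R_s|_{\Sigma_e}=R|_{\Sigma_e}$. We process the regions from the root downward. At a region with nonroot top $s$, we alter the vectors chosen in regions above it as follows.
\begin{enumerate}
\item If $x|_{\Sigma_s}=0$, replace $x$ by $x-x^s$. This vector vanishes on all bags of $T_s$, and it stays zero there.
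\item Let $N_s$ be the number of remaining vectors. Assign disjoint groups of them to the free exits. If $x$ is assigned to $e$, add an element of $R_s$ to $x$ so that it vanishes on $\Sigma_e$.
\end{enumerate}
At the root put $N_s=0$. All alterations lie in $R_s$, so the spanning property is preserved. Once $Q$ has been processed, later alterations do not affect its bags. Only the members of $B_s$ and the $N_s$ entering vectors can be nonzero on those bags. It remains to choose the regions, families and groups, which we do by induction on $w$.

\emph{The case $w=1$.}
Make each node a region, and take $|B_s|\le k$. Assign $\lfloor N_s/k\rfloor$ vectors to each free exit. If an exit $e$ is not free, then $R_s|_{\Sigma_e}=0$, so $N_e\le N_s$. If it is free, then
\[
N_e\le N_s-\lfloor N_s/k\rfloor+k.
\]
In both cases $N_s\le k^2$ implies $N_e\le k^2$. So at most $k^2+k$ vectors are nonzero on any bag.

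\emph{The case $w\ge2$.}
Build the regions from the root downward. The region $Q$ with top $s$ is the largest subtree with top $s$ in which every $t\ne s$ satisfies $\dim R_s|_{\Sigma_t}\le w-1$. Each exit starts a new region. At an exit $e$ we have $\dim R_s|_{\Sigma_e}=w$, so every exit is free.

The space $R^Q$ splits for the decomposition $Q$. To see this, lift a vector to $R_s$, apply \eqref{eq:split}, and restrict the result. Give $t\in Q$ the weight
\[
\mu_Q(t)=\frac{1}{\mu(T_s)}\Big(\mu(t)+\sum_{\text{exits $e$ with parent }t}\mu(T_e)\Big).
\]
These weights sum to one. Put $\alpha=(w-2)/a\le1$ and $\beta=\beta_{w-1}$. By induction we can choose $B_s$ so that, for each $t\in Q$, at most $\alpha\log(1/\mu_Q(t))+\beta$ of its members are nonzero on $K_t$.

Let $p_e=\mu(T_e)/\mu(T_s)$, and assign $\lfloor p_eN_s\rfloor$ vectors to the exit $e$. The parent of $e$ has $\mu_Q$-weight at least $p_e$. Therefore
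\begin{equation}\label{eq:rec}
N_e\le N_s-\lfloor p_eN_s\rfloor+\alpha\log(1/p_e)+\beta.
\end{equation}
Set $\tau=a\beta$ and $\theta=2^\tau(\alpha\tau+\beta+1)$. If $\log(1/p_e)\le\tau$, then \eqref{eq:rec} gives
\[
N_e\le(1-p_e)N_s+p_e\theta\le\max\{N_s,\theta\}.
\]
Otherwise $\beta\le\log(1/p_e)/a$, and \eqref{eq:rec} gives
\[
N_e\le N_s+\frac{w-1}{a}\log\frac1{p_e}.
\]
Induction down the tree now yields $N_s\le\theta+\frac{w-1}{a}\log(1/\mu(T_s))$. For $t\in Q$, the number of vectors that are nonzero on $K_t$ is thus at most
\[
N_s+\alpha\log\frac{\mu(T_s)}{\mu(t)}+\beta\le\frac{w-1}{a}\log\frac1{\mu(t)}+\theta+\beta.
\]
Finally, $\tau\ge4$ gives $\theta+\beta\le4\tau2^\tau\le4^\tau=\beta_w$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}(1)]
Let $w\ge2$, and let $R$ be local for a rooted decomposition of width at most $w$. We may assume that no bag contains a neighboring bag, so that there are at most $n$ nodes.

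For each child $e$ of a node $t$, choose an index $v\in K_t\setminus\Sigma_e$, and group the children by this index. Attach each group to $t$ through a path of copies of the bag $K_t\setminus\{v\}$, with one child of the group on each copy. The new decomposition has at most $2n$ nodes. Each node has at most $w+1$ children, and every separator has at most $w$ elements. The space $R$ is still local.

Apply Lemma~\ref{lem:tree} with $k=w+1$ and uniform weights, and extract a basis. With $L=\log(2n)$, this gives
\[
\rho(R)\le(w-1)L/a+\beta_w\qquad\text{for every }a\ge w.
\]
The numbers $\gamma_j=2a\beta_j$ satisfy $\gamma_{j+1}=2a\,2^{\gamma_j}\le4^{\gamma_j}$. Choose $a$ so that $\gamma_1$ is the result of applying $\log_4$ to $\sqrt L$ exactly $w-1$ times. Then $a=\Theta_w(\log^{(w)}n)$, so $a\ge w$ for large $n$. Also $\beta_w\le\gamma_w\le\sqrt L$. The bound follows.
\end{proof}

\subsection{Linear matrix inequalities}

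Theorem~\ref{thm:complete}(3) concerns sparse equations. The sparsity bound also has a counterpart for the minimal face of a sparse linear matrix inequality.

\begin{cor}
Suppose $A(y)=C-\sum_jy_jA_j\succeq0$ is feasible and its data have treewidth at most $w$. Then its restriction to the minimal face can be written as
\[
A(y)_{BB}\succeq0,\qquad A(y)V=0
\]
for an index set $B$ and a matrix $V$. This formulation has at most $1+\rho(n,w)$ times as many nonzero coefficients as the original.
\end{cor}

\begin{proof}
Let $X$ be a feasible matrix of maximum rank, so that the minimal face is $\F(\range X)$. By Lemma~\ref{lem:decomp} with $R=\R^n$, the space $\nul X$ is local. It therefore has a basis $V$ with at most $\rho(n,w)$ nonzeros per row. Then $\nnz(AV)\le\rho(n,w)\nnz(A)$ for every $A$.

Choose a basis $U$ of $\range X$ in which some set $B$ of rows forms an identity matrix. The equation $A(y)V=0$ holds exactly when $A(y)=UYU^T$ for a symmetric $Y$, and in that case $Y=A(y)_{BB}$.
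\end{proof}

\section{Examples}\label{sec:ex}

By \eqref{eq:realize}, every local subspace gives the minimal face of a sparse SDP. For the first two families of examples it is therefore enough to construct subspaces.

\subsection{Faces that attain the bounds}\label{sec:lower}

A \emph{gadget} is a local subspace together with $M$ \emph{ports}. Each port is a tuple of $q$ coordinates contained in one bag. Let $\wt(x)$ be the fraction of ports on which $x$ is nonzero. The \emph{load} of the gadget is the minimum of $\sum_{x\in B}\wt(x)$ over its bases $B$. The next lemma multiplies the load while enlarging the bags only slightly.

\begin{lem}\label{lem:amp}
Suppose a gadget has $M$ ports of size $q$, at most $4qM$ coordinates, bags of size at most $b$, and load $\lambda$. Let $h\ge1$ and $\Delta\ge8$ be integers. Put $q'=\lceil q/2\rceil$ and $M'=(M\Delta)^h$. Then there is a gadget with $M'$ ports of size $q'$, at most $4q'M'$ coordinates, bags of size at most $\max\{b+q',q+2q'\}$, and load at least $(1-2/\Delta)^hh\lambda$.
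\end{lem}

\begin{proof}
Take the complete $(M\Delta)$-ary tree of depth $h$. Give each node $c$ a vector $z_c$ of $q'$ new coordinates, and require $z_c=0$ at the root. Give each internal node $c$ its own copy of the old gadget, with coordinate vector $x_c$.

Index the children of $c$ by pairs consisting of a port and an integer $i\in\{1,\dots,\Delta\}$. Write the value of $x_c$ at that port as $(y',y'')\in\R^{q'}\times\R^{q'}$, appending a zero if necessary. For the corresponding child $c'$, impose
\begin{equation}\label{eq:carry}
z_{c'}=z_c+iy'+i^2y''.
\end{equation}
The new ports are the vectors $z_c$ at the leaves. The number of coordinates is at most $2(M\Delta)^{h-1}\cdot4qM+2q'M'\le4q'M'$.

To obtain a decomposition, add $z_c$ to every bag of the copy at $c$. For each child $c'$, create a bag containing its port, $z_c$ and $z_{c'}$. Attach this bag to a bag of the copy at $c$ that contains the port. If $c'$ is internal, also attach it to one bag of the copy at $c'$. The new subspace is local for this decomposition, and the bags have the stated size.

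Now fix a vector $v$ of the new subspace and an internal node $c$ of depth $j$. Follow a uniformly random path from the root to a leaf. With probability $(M\Delta)^{-j}\wt(x_c)$, the path visits $c$ and selects a port where $x_c$ is nonzero. Whenever $(z_c,y',y'')\ne0$, the right side of \eqref{eq:carry} vanishes for at most two values of $i$. Applying this observation at $c$ and at each later node gives
\begin{equation}\label{eq:weight}
\wt(v)\ge(1-2/\Delta)^h(M\Delta)^{-j}\wt(x_c).
\end{equation}

The map $v\mapsto(x_c)_c$ is an isomorphism onto the direct sum of the copies. Given a basis, expand its determinant along these summands by Laplace's formula. Some term is nonzero. Hence the basis can be partitioned into groups, one for each $c$, such that the group of $c$ projects to a basis of the copy at $c$. Sum \eqref{eq:weight} over each group. There are $(M\Delta)^j$ groups at each of the $h$ depths, which gives the stated load.
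\end{proof}

We apply the lemma repeatedly, at rapidly increasing scales.

\begin{prop}\label{prop:lower}
Let $q,s\ge1$ and $t\ge2$ be integers. Put $t_1=t$, $t_{j+1}=2^{t_j}$ and $L=\log(n/(6q))$. If $3+2\log t\le L\le t_s$, then
\[
\rho(n,\,3q+s-2)\ge\frac{qL}{8(7+2\log t)}.
\]
\end{prop}

\begin{proof}
Let $\Gamma_0$ be $\R^q$ with a single port. Its load is $q$. For $1\le j\le s$ and $1\le h\le t_j^2$, obtain $\Gamma_{j,h}$ from $\Gamma_{j-1}$ by Lemma~\ref{lem:amp}, with parameters $h$ and $\Delta_j=2^{j+2}t_j^2$. Put $\Gamma_j=\Gamma_{j,t_j^2}$.

\emph{Width.} The ports at stage $j$ have size $q_j=\lceil q/2^j\rceil\le1+(q-1)/2^j$. By induction, the bags have size at most
\[
q+q_1+\sum_{i\le j}q_i\le3q+s-1.
\]

\emph{Load.} Put $P_i=t_1^2\cdots t_i^2$, with $P_0=1$. For $\Gamma_{j,h}$ put $P=hP_{j-1}$. At stage $i$, the factor $(1-2/\Delta_i)^h$ is at least $1-2^{-i-1}$. The product of these factors is at least $1/2$, so the load of $\Gamma_{j,h}$ is at least $qP/2$.

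\emph{Size.} Let $m$ be the logarithm of the number of ports of $\Gamma_{j,h}$, and let $m_j$ be this value for $\Gamma_j$. Then $m=h(m_{j-1}+\log\Delta_j)$. For $i\ge2$ we have $t_{i-1}\ge2^{i-1}$, and so $\log\Delta_i=i+2+2t_{i-1}\le4t_{i-1}$. Therefore
\[
\frac mP=\sum_{i\le j}\frac{\log\Delta_i}{P_{i-1}}
\le3+2\log t+\sum_{i\ge2}\frac4{t_{i-1}}\le7+2\log t.
\]
List the gadgets in lexicographic order of $(j,h)$. The value of $m$ at most doubles from one gadget to the next. This is clear within a stage. Between stages it follows from $\log\Delta_j\le4t_{j-1}\le3t_{j-1}^2\le m_{j-1}$. The first value is $3+2\log t\le L$, and the last is at least $t_s\ge L$. So some gadget has $L/2\le m\le L$.

\emph{Row counts.} Take that gadget, and let $r\le q$ be its port size. Regard each port as the coefficients of a polynomial of degree less than $r$. Append the values of this polynomial at $1,\dots,2r$ as new coordinates, each in a new bag together with the port. The width bound is unaffected, and there are at most $6q2^m\le n$ coordinates.

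A nonzero port makes at least half of its new coordinates nonzero. In every basis, the new rows therefore have on average at least half the load as their number of nonzeros. This is at least $qP/4\ge qL/(8(7+2\log t))$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sparse}]
We may assume that $n$ is large. For fixed $w\ge2$, take $q=1$, $s=w-1$ and $t=\lceil\log^{(w-1)}n\rceil$. Then $t_s\ge\log n\ge L\ge3+2\log t$. Proposition~\ref{prop:lower} gives $\rho(n,w)=\Omega(\log n/\log^{(w)}n)$.

For $2\log^*n\le w\le n/192$, take $q=\lceil w/6\rceil$, $s=\log^*n$ and $t=2$. Then $3q+s-2\le w$ and $5\le L\le n\le t_s$. The proposition gives $\rho(n,w)=\Omega(w\log(2n/w))$. For $w>n/192$, monotonicity gives $\rho(n,w)\ge\rho(n,\lfloor n/192\rfloor)=\Omega(n)$.
\end{proof}

\subsection{Certificates of factor width three}

Small blocks alone do not preserve sparsity.

\begin{prop}\label{prop:fw3}
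For infinitely many $n$, there is a feasible SDP of order $n$ with $O(n)$ nonzeros and the following properties. One certificate of factor width three exposes its minimal face, and the reduced data have $\Omega(n^3)$ nonzeros in every basis of that face.
\end{prop}

\begin{proof}
By Gallager \cite{Ga}, there is $\delta>0$ such that the following holds for infinitely many $N$. Some $N/2\times N$ zero--one matrix $H$ has six ones per row, and every nonzero vector in its kernel modulo two has at least $\delta N$ nonzeros.

The same bound holds for the real kernel. Indeed, any dependent set of columns supports a primitive integer kernel vector, which remains nonzero modulo two.

Split each equation of $Hx=0$ into four three-term equations by introducing three partial sums. Use these equations in \eqref{eq:realize}, with $n=5N/2$. The certificate $\sum_iv_iv_i^T$ has factor width at most three and $O(n)$ nonzeros.

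Any basis $U$ of the face has at least $N/2$ columns, so its $N$ original rows contain at least $\delta N^2/2$ nonzeros. By the Cauchy--Schwarz inequality, $\sum_j\nnz(U^Te_je_j^TU)\ge\delta^2N^3/4$.
\end{proof}

\subsection{Patterns of large treewidth}

Dependence on treewidth is necessary for each individual pattern.

\begin{prop}\label{prop:grid}
Every graph $G$ of treewidth $w$ supports the equality constraints of a feasible SDP whose minimal face $\F(R)$ satisfies $\rho(R)=\Omega(w^{1/10})$.
\end{prop}

\begin{proof}
Take coordinates $x_{i,j}$ for $0\le i\le g$ and $0\le j<2g-i$. Impose the equations $x_{i+1,j}=x_{i,j+1}-x_{i,j}$ and $x_{g,j}=0$. The solutions are the difference tables of polynomials of degree less than $g$. They form a space of dimension $g$, and each nonzero solution is nonzero in more than $g$ of the $2g$ coordinates $x_{0,j}$. So every basis has a row with more than $g/2$ nonzeros.

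Let $S$ be the matrix of the sum of the squares of these equations. Its pattern is a minor of the $4g\times4g$ grid: represent $(i,j)$ by the two grid vertices $(i,2j+i)$ and $(i,2j+i+1)$. By Chuzhoy and Tan \cite{CT}, $G$ has a square grid minor of side $\Omega(w^{1/10})$. So, for large $w$, the pattern of $S$ is a minor of $G$ with $g=\Omega(w^{1/10})$. Fix disjoint connected branch sets in $G$ that represent it.

Define $S_0$ by the quadratic form that sums $(x_u-x_v)^2$ over edges inside branch sets and $x_v^2$ over vertices outside them. Define $S_1$ by placing each entry of $S$ on a representing vertex or edge of $G$. The constraints $X\succeq0$ and $S_0\cdot X=S_1\cdot X=0$ have feasible set $\F(R)$, where $R$ is the space of difference tables with coordinates repeated and zeros appended. Hence $\rho(R)>g/2$. For bounded $w$, take $R=\R^n$.
\end{proof}

\section{Conclusion}

Placing the blocks along a tree decomposition makes partial facial reduction complete on sparse equality-constrained SDPs. It also extends the sparsity guarantee of \cite{PP} to blocks of any order. We determined the order of the worst-case fill for every fixed width and for all widths of at least $2\log^*n$. Our bounds are not matched for widths that grow more slowly than this.

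The lower bounds concern the substitution $X=UYU^T$. They do not exclude sparser formulations with additional variables and constraints. Our results also assume exact arithmetic, and the conditioning of the sparse bases remains to be studied.

\end{document}
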